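\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[An Elementary Proof for Decentralization Estimators]{An Elementary Proof of Asymptotic Normality for Decentralization Estimators of Instrumental Variable Quantile Regression Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kaido and W\"uthrich (2021) estimate the instrumental variable quantile regression model by an approximate fixed point of a system of convex quantile regressions. Their proofs of asymptotic normality and bootstrap validity rest on empirical process theory and two layers of the functional delta method. This paper derives both theorems from Chebyshev's inequality, convexity, and the central limit theorems for a sample mean and its bootstrap version. No condition is added to those used in the original proofs, and one argument covers both the data and the bootstrap sample.
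\end{abstract}

\maketitle

\section{Introduction}

The instrumental variable quantile regression (IVQR) model of Chernozhukov and Hansen (2005) extends the quantile regression (QR) of Koenker and Bassett (1978) to endogenous regressors, at the price of a non-convex estimation problem. Kaido and W\"uthrich (2021), henceforth KW, recover convexity by dividing the coefficients among several players, each of whom runs a weighted QR. Their estimator is an approximate fixed point of the players' best responses. Their main result (KW, Theorem 1) is that this estimator is asymptotically normal, whether or not the best responses form a contraction. Their Theorem 2 adds that the bootstrap is valid.

KW construct global population best responses with a univalence theorem of Gale and Nikaido (1965). They obtain a Gaussian limit for the whole sample best response process from a Donsker theorem and the Hadamard differentiability results of Chernozhukov, Fern\'andez-Val, and Melly (2013). They then apply those results a second time to pass from the process to its fixed point.

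In this paper, we give a short proof that uses none of these tools. The idea is to compare the estimator with one explicit point, the root $\bar\theta_N$ of the linearized sample moment equations. Up to errors of order $o_p(N^{-1/2})$, no player moves away from $\bar\theta_N$, and any point from which no player moves is $\bar\theta_N$. Both facts follow from a single bound on the players' subgradients, which we prove by Chebyshev's inequality and a geometric series. The bound depends on the sampling scheme only through the variance of an average, so it applies unchanged to the bootstrap.

The proof allows any number of endogenous regressors, unbounded covariates and instruments with two moments, sequential or simultaneous responses, and any choice among multiple QR solutions.

\subsection{Literature}

The proof in KW is the only one of these theorems known to us. Dominitz and Sherman (2005) treat iterative estimators under a contraction condition. Franguridi, Gafarov, and W\"uthrich (2021) give finer expansions for exact and Newton-corrected IVQR estimators under support restrictions, taking the root-$N$ consistency of the fixed point estimator as an input.

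KW (Remark 6.1) mention, but do not pursue, the possibility of recasting their estimator as an approximate GMM estimator. Our approach is in that spirit. Carried out with standard tools (Pakes and Pollard, 1989; Hahn, 1996; Chernozhukov and Hansen, 2006), the reduction would call for a count of zero residuals, a Donsker theorem, and a bootstrap Donsker theorem. One would also still have to show that the sample map has a sufficiently accurate fixed point. Here Lemma \ref{lem:score} replaces the three tools, and the remaining step follows from it in a paragraph.

The techniques we use are classical. The normalization in Lemma \ref{lem:score}, and the use of Chebyshev's inequality on grids whose mesh grows geometrically, come from Huber (1967, Lemma 3). We apply his device on the whole space and to all subgradients at once. Uniform bounds on sample subgradients of residual-based losses also appear in Chen, Fu, Tu, and Zhang (2026). Comparison with the solution of a linearized problem is the method of Pakes and Pollard (1989). Localizing a minimizer by convexity is familiar from Pollard (1991) and Niemiro (1992). Our contribution is to combine these ideas into a self-contained proof for the fixed point estimator.

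\subsection{Organization of the Paper}

Sections \ref{sec:setup} and \ref{sec:dec} set out the assumptions and the game. The results are stated in Section \ref{sec:theory}, and Section \ref{sec:concl} comments on their scope. The appendix contains an example on identification, followed by the proofs.

\section{Setup and Model}\label{sec:setup}

Let $W_1,\dots,W_N$ be i.i.d.\ copies of $W=(Y,D',X',Z')'$ with law $P$. Here $Y$ is a scalar outcome, $X\in\mathbb R^{d_X}$ is exogenous, $D\in\mathbb R^{d_D}$ is endogenous, and $Z\in\mathbb R^{d_D}$ is the instrument. Put $p:=d_X+d_D$, $R:=(X',D')'$, and $S:=(X',Z')'$. For a fixed $\tau\in(0,1)$ and $\theta\in\mathbb R^p$, let
\[
m(W;\theta):=(1\{Y\le R'\theta\}-\tau)S,\qquad \Psi(\theta):=E[m(W;\theta)].
\]
In the linear IVQR model, the true coefficient $\theta^*$ satisfies
\begin{equation}\label{eq:cond}
P(Y\le R'\theta^*\mid X,Z)=\tau
\end{equation}
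(Chernozhukov and Hansen, 2005, Theorem 1). Except in Corollary \ref{cor:gmm}, we use only the consequence $\Psi(\theta^*)=0$.

Vectors in $\mathbb R^p$ are split into $J:=d_D+1$ blocks. Block 1 holds the first $d_X$ coordinates, and each remaining coordinate is a block of its own. We write $\theta_j$ for block $j$ of $\theta$ and $\theta_{-j}$ for the rest, and we partition matrices accordingly. With $F$ and $f$ denoting the conditional cdf and density of $Y$ given $(D,X,Z)$, set
\[
A(\theta):=E[f(R'\theta)SR'],\qquad A:=A(\theta^*),\qquad B:=\operatorname{diag}(A_{11},\dots,A_{JJ}).
\]

\begin{assumption}[Regularity]\label{ass:reg}\leavevmode
\begin{enumerate}
\item $\Psi(\theta^*)=0$, and $\theta^*$ is interior to a compact rectangle $\Theta=\prod_j\Theta_j$.
\item $E\|R\|^2+E\|S\|^2<\infty$.
\item Almost surely, $F$ is continuously differentiable and $f\le\bar f$ for a constant $\bar f$.
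\item $A_{jj}(\theta)$ is positive definite for every $j$ and every $\theta\in\Theta$.
\item $D_\ell\ne0$ and $Z_\ell/D_\ell\ge0$ for $\ell=1,\dots,d_D$.
\end{enumerate}
\end{assumption}

Parts (1)--(4) are KW's Assumption 2, except that $D$ need not be bounded. Part (5) is their sign normalization, with zero weights permitted.

Let $\mathcal T$ be the set in which estimators take their values. It may be either $\Theta$, as in KW's proof, or $\mathbb R^{d_X}\times\Theta_{-1}$, which leaves the coefficients on $X$ unrestricted.

\begin{assumption}[Identification]\label{ass:id}\leavevmode
\begin{enumerate}
\item $A$ is nonsingular.
\item $\theta^*$ is the only zero of $\Psi$ in $\mathcal T$.
\end{enumerate}
\end{assumption}

\begin{remark}
KW maintain both conditions, although they do not list them in their theorems. Their variance formula contains an inverse that exists exactly when $A$ is nonsingular; see Lemma \ref{lem:pop} below. They define $\theta^*$ as \emph{the} solution of the moment equations. Their proof also invokes their Lemmas 6 and 7, which assume uniqueness and nonsingularity, respectively. Appendix \ref{app:example} shows that the theorem is false if uniqueness is dropped. \qed
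\end{remark}

\section{Decentralization}\label{sec:dec}

Let $\rho_\tau(u):=u(\tau-1\{u<0\})$. Player $j$ controls $\theta_j$ and has the loss
\[
Q_{N,j}(\theta):=\frac1N\sum_{i=1}^N w_{i,j}\,\rho_\tau(Y_i-R_i'\theta),
\]
where $w_{i,1}:=1$ and $w_{i,j}:=Z_{i,j-1}/D_{i,j-1}$ for $j\ge2$. This loss is convex, piecewise linear, and nonnegative, so its unconstrained minimum over $\theta_j$ is attained. Let $\hat L_j(\theta_{-j})$ be any minimizer. We say that player $j$ \emph{best responds at} $\theta$ if $\theta_j$ minimizes $Q_{N,j}(\cdot,\theta_{-j})$.

Let $\hat U_j(\theta)$ be $\theta$ with block $j$ replaced by $\hat L_j(\theta_{-j})$. KW's simultaneous and sequential response maps are
\[
\hat K(\theta):=\big(\hat L_j(\theta_{-j})\big)_{j=1}^J,\qquad
\hat M(\theta_{-1}):=\big[\hat U_J\circ\dots\circ\hat U_1(\theta)\big]_{-1}.
\]
The second expression does not depend on $\theta_1$, because $\hat U_1$ overwrites it.

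We call $\psi\in\mathbb R^p$ a \emph{score at} $\theta$ if
\[
\psi=\frac1N\sum_{i=1}^N(a_i-\tau)S_i\quad\text{for some numbers}\quad 1\{Y_i<R_i'\theta\}\le a_i\le1\{Y_i\le R_i'\theta\}.
\]
The subgradients of $v\mapsto\rho_\tau(y-v)$ are the numbers $a-\tau$ with $1\{y<v\}\le a\le1\{y\le v\}$. Moreover, $w_{i,j}$ times block $j$ of $R_i$ is block $j$ of $S_i$. Subdifferentials of finite convex functions obey the sum rule and the affine chain rule (Rockafellar, 1970, Theorems 23.8 and 23.9), so
\begin{equation}\label{eq:subgrad}
\partial_{\theta_j}Q_{N,j}(\theta)=\{\psi_j:\psi\text{ is a score at }\theta\}.
\end{equation}
In particular, player $j$ best responds at $\theta$ if and only if some score at $\theta$ has $\psi_j=0$. Since this condition is exact, we never have to count zero residuals.

The population game is needed only to express the variance in KW's form.

\begin{lemma}\label{lem:pop}
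Under Assumption \ref{ass:reg}, $\Psi$ is bounded, Lipschitz, and continuously differentiable on $\mathbb R^p$, with Jacobian $A(\theta)$. For $\theta_{-j}$ near $\theta^*_{-j}$, the equation $\Psi_j(\theta)=0$ has a unique solution $\theta_j=L_j(\theta_{-j})$ in $\Theta_j$. The Jacobian $J_K$ of $K(\theta):=(L_j(\theta_{-j}))_{j=1}^J$ exists at $\theta^*$ and satisfies
\begin{equation}\label{eq:jac}
I_p-J_K(\theta^*)=B^{-1}A.
\end{equation}
\end{lemma}

\section{Asymptotic Theory}\label{sec:theory}

We write $x_N\simeq y_N$ if $x_N-y_N=o_p(N^{-1/2})$, and ``w.p.a.1'' for ``with probability approaching one''. For random $r_N$, the symbol $o_p(r_N)$ means $r_N\,o_p(1)$. Probabilities of non-measurable events, should any arise, are to be read as outer probabilities.

\subsection{Estimators}

A \emph{fixed point estimator} is a sequence $\hat\theta_N$ that lies in $\mathcal T$ w.p.a.1 and satisfies either
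\begin{equation}\label{eq:seq}
\begin{gathered}
\|\hat\theta_{N,-1}-\hat M(\hat\theta_{N,-1})\|\le\inf_{\theta_{-1}\in\Theta_{-1}}\|\theta_{-1}-\hat M(\theta_{-1})\|+o_p(N^{-1/2}),\\
\hat\theta_{N,1}=\hat L_1(\hat\theta_{N,-1}),
\end{gathered}
\end{equation}
or
\begin{equation}\label{eq:sim}
\|\hat\theta_N-\hat K(\hat\theta_N)\|\le\inf_{\theta\in\Theta}\|\theta-\hat K(\theta)\|+o_p(N^{-1/2}).
\end{equation}
KW use \eqref{eq:seq} in their text and \eqref{eq:sim} in their proofs. The output of their nested algorithms satisfies \eqref{eq:sim} whenever each nest is solved with residual $o_p(N^{-1/2})$. The two infima are not assumed to be small, so this has to be proved.

Let $P_N$ be the empirical measure, and write $P_Nh$ and $Ph$ for the integrals of a function $h$. Define
\[
\xi_N:=P_N\,m(\cdot\,;\theta^*),\qquad \bar\theta_N:=\theta^*-A^{-1}\xi_N.
\]
The next result says that $\bar\theta_N$ is, to first order, the unique equilibrium of the sample game.

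\begin{proposition}\label{prop:eq}
Let $\theta_N$ be a random sequence in $\mathbb R^p$, and impose Assumptions \ref{ass:reg} and \ref{ass:id}.1.
\begin{enumerate}
\item[(i)] If $\theta_N\simeq\bar\theta_N$, then $\hat U_j(\theta_N)\simeq\bar\theta_N$ for every $j$.
\item[(ii)] Add Assumption \ref{ass:id}.2, and let $\theta_N=O_p(1)$ lie in $\mathcal T$ w.p.a.1. If each player $j$ best responds at some point $\theta_N^{(j)}\simeq\theta_N$, then $\theta_N\simeq\bar\theta_N$.
\end{enumerate}
\end{proposition}

\subsection{Asymptotic Normality and Bootstrap Validity}

Let $g(W):=B^{-1}m(W;\theta^*)$. The Hessian of player $j$'s population loss is $\partial\Psi_j/\partial\theta_j'=A_{jj}(\theta)$. Hence $g(W)$ is KW's $g(W;\theta^*)$, and $E[g(W)g(W)']$ is the covariance matrix they denote by $E[\mathbb W(\theta^*)\mathbb W(\theta^*)']$. The following three statements contain their Theorem 1, Corollary 2, and Theorem 2.

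\begin{theorem}\label{thm:normal}
Under Assumptions \ref{ass:reg} and \ref{ass:id}, every fixed point estimator satisfies
\begin{equation}\label{eq:lin}
\sqrt N(\hat\theta_N-\theta^*)=-A^{-1}\sqrt N\,P_N\,m(\cdot\,;\theta^*)+o_p(1).
\end{equation}
Consequently, $\sqrt N(\hat\theta_N-\theta^*)$ converges in law to $\mathcal N(0,V)$, where
\[
V=(I_p-J_K(\theta^*))^{-1}E[g(W)g(W)']\big[(I_p-J_K(\theta^*))^{-1}\big]'.
\]
\end{theorem}

\begin{corollary}\label{cor:gmm}
If \eqref{eq:cond} also holds, then $V$ equals the GMM variance $\tau(1-\tau)A^{-1}E[SS'](A^{-1})'$.
\end{corollary}

Now draw $N$ observations with replacement from the data, and let $P_N^b$ be their empirical measure. Let $\hat\theta^b_N$ be a fixed point estimator computed from them. For bootstrap quantities, $o_p$ and w.p.a.1 refer to the joint law of the data and the draws. This is equivalent to the usual conditional formulation, because conditional probabilities tend to zero in probability exactly when their means tend to zero.

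\begin{theorem}\label{thm:boot}
Under Assumptions \ref{ass:reg} and \ref{ass:id}, the bounded Lipschitz distance between $\mathcal N(0,V)$ and the law of $\sqrt N(\hat\theta_N^b-\hat\theta_N)$ given the data tends to zero in probability.
\end{theorem}

\section{Conclusion}\label{sec:concl}

The limit law of the fixed point estimator and the validity of its bootstrap can be obtained without weak convergence in a function space. The proof of \eqref{eq:lin} uses the sampling scheme only through the variance bound \eqref{eq:var} below, and the value of the constant there is irrelevant. The expansion therefore also holds, for example, for stationary data with a finite range of dependence. Our argument bypasses KW's Gaussian limit for the entire best response process and does not reprove it. That limit remains of interest for the questions on weak identification which they raise.

\appendix

\section{A Model with Several Roots}\label{app:example}

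Take $X=1$ and $\tau=1/2$. Let $U$ be uniform on $(0,1)$, and let $Z$ be uniform on $\{1,2\}$ and independent of $U$. Set $Y=\Phi^{-1}(U)$, where $\Phi$ is the standard normal cdf, and let $D\in\{1,2\}$ satisfy
\[
P(D=2\mid U,Z)=\tfrac12+\tfrac14(Z-1)\cos4\pi U.
\]
This is a rank invariant IVQR model with $\theta^*=0$. The density $f$ is positive, bounded, and continuous. Hence KW's Assumptions 1 and 2 hold for any compact rectangle with $0$ in its interior.

With $u_d:=\Phi(\theta_1+d\theta_2)$, integration over $U$ gives
\[
P(Y\le R'\theta\mid Z)=\frac{u_1+u_2}{2}+(Z-1)\,\frac{\sin4\pi u_2-\sin4\pi u_1}{16\pi}.
\]
Thus $\Psi$ is an invertible linear transformation of $(u_1+u_2-1,\ \sin4\pi u_2-\sin4\pi u_1)'$. It vanishes at $\theta^*$ and at the point $\theta^\dagger$ where $(u_1,u_2)=(\frac14,\frac34)$. Its Jacobian determinant is a nonzero multiple of $\cos4\pi u_1+\cos4\pi u_2$, which equals $2$ and $-2$ at these points.

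Let $\Theta$ contain both points in its interior. Proposition \ref{prop:eq}(i) then applies with $\theta^\dagger$ in place of $\theta^*$. Repeated use of it shows that the corresponding sequence $\hat U_1(\bar\theta_N)$ satisfies \eqref{eq:seq} and \eqref{eq:sim}. Yet this sequence converges to $\theta^\dagger\neq\theta^*$.

\section{Proofs of the Results in Section \ref{sec:dec}}

\begin{proof}[Proof of Lemma \ref{lem:pop}]
We have $\Psi(\theta)=E[(F(R'\theta)-\tau)S]$, so $\|\Psi\|\le E\|S\|$. The derivative of the integrand is continuous in $\theta$ and bounded by the integrable variable $\bar f\|S\|\|R\|$. Dominated convergence gives the first assertion.

If $\theta_j$ and $\theta_j+u$ are two solutions in $\Theta_j$, then $\int_0^1u'A_{jj}(\theta_j+su,\theta_{-j})u\,ds=0$, so $u=0$ by Assumption \ref{ass:reg}.4. The implicit function theorem provides a differentiable solution near $\theta^*$, with $\partial L_j/\partial\theta_k'=-A_{jj}^{-1}A_{jk}$ at $\theta^*$ for $k\ne j$. Since $L_j$ does not depend on $\theta_j$, block $(j,k)$ of $I_p-J_K(\theta^*)$ is $A_{jj}^{-1}A_{jk}$ for all $j$ and $k$.
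\end{proof}

\section{Proofs of the Results in Section \ref{sec:theory}}

We first deduce the theorems from Proposition \ref{prop:eq}, and then prove the proposition and two supporting lemmas. In the proofs of \eqref{eq:lin}, the proposition, and the lemmas, the law of the sample enters only through the inequality
\begin{equation}\label{eq:var}
E\|(P_N-P)h\|^2\le\frac2N\,P\|h\|^2\qquad\text{whenever }P\|h\|^2<\infty.
\end{equation}
For i.i.d.\ data this holds even with the constant 1; the constant 2 leaves room for the bootstrap. By \eqref{eq:var}, both $\xi_N$ and $\bar\theta_N-\theta^*$ are $O_p(N^{-1/2})$.

\begin{proof}[Proof of Theorem \ref{thm:normal}]
Proposition \ref{prop:eq}(i) gives $\hat K(\bar\theta_N)\simeq\bar\theta_N$. Applied $J$ times in succession, it also gives $\hat M(\bar\theta_{N,-1})\simeq\bar\theta_{N,-1}$. Since $\bar\theta_N\in\Theta$ w.p.a.1, the infima in \eqref{eq:seq} and \eqref{eq:sim} are $o_p(N^{-1/2})$. So is the estimator's residual, by which we mean the left side of its defining inequality.

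Put $\theta_N^{(j)}:=\hat U_j\circ\dots\circ\hat U_1(\hat\theta_N)$ under \eqref{eq:seq}, and $\theta_N^{(j)}:=\hat U_j(\hat\theta_N)$ under \eqref{eq:sim}. Player $j$ best responds at $\theta_N^{(j)}$. Each block of $\theta_N^{(j)}-\hat\theta_N$ is either zero or the corresponding block of $\hat M(\hat\theta_{N,-1})-\hat\theta_{N,-1}$ or $\hat K(\hat\theta_N)-\hat\theta_N$, respectively. Thus $\|\theta_N^{(j)}-\hat\theta_N\|$ is at most the residual, and $\theta_N^{(j)}\simeq\hat\theta_N$.

Also $\hat\theta_N=O_p(1)$. This is immediate if $\mathcal T=\Theta$, and otherwise follows from $\hat\theta_{N,1}\simeq\hat L_1(\hat\theta_{N,-1})$ and Lemma \ref{lem:tight}. Proposition \ref{prop:eq}(ii) now yields $\hat\theta_N\simeq\bar\theta_N$, which is \eqref{eq:lin}. By \eqref{eq:jac},
\begin{equation}\label{eq:infl}
A^{-1}m(W;\theta^*)=(I_p-J_K(\theta^*))^{-1}g(W).
\end{equation}
This vector has mean zero and covariance $V$, so the central limit theorem completes the proof.
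\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:boot}]
Given the data, $(P_N^b-P_N)h$ has mean zero and expected squared norm at most $P_N\|h\|^2/N$. Therefore
\[
E\|(P_N^b-P)h\|^2=E\|(P_N^b-P_N)h\|^2+E\|(P_N-P)h\|^2\le\frac2N\,P\|h\|^2.
\]
Thus $P_N^b$ satisfies \eqref{eq:var} under the joint law, and \eqref{eq:lin} holds with $(\hat\theta_N^b,P_N^b)$ in place of $(\hat\theta_N,P_N)$. Subtracting the two expansions gives
\[
\sqrt N(\hat\theta_N^b-\hat\theta_N)=\sqrt N(P_N^b-P_N)\big[-A^{-1}m(\cdot\,;\theta^*)\big]+\delta_N,\qquad\delta_N=o_p(1).
\]
For any fixed square integrable $h$, the conditional law of $\sqrt N(P_N^b-P_N)h$ converges weakly to $\mathcal N(0,\operatorname{Var}h(W))$ almost surely (Bickel and Freedman, 1981; van der Vaart, 1998, Theorem 23.4). So the first term has the conditional limit $\mathcal N(0,V)$. Adding $\delta_N$ changes the conditional expectation of any 1-Lipschitz function bounded by 1 by at most $E[\min\{2,\|\delta_N\|\}\mid W_1,\dots,W_N]$. This bound tends to zero in mean, and hence in probability.
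\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gmm}]
By \eqref{eq:cond}, $E[(1\{Y\le R'\theta^*\}-\tau)^2\mid X,Z]=\tau(1-\tau)$. Now take covariances in \eqref{eq:infl}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:eq}]
By differentiability of $\Psi$ and the definition of $\bar\theta_N$, every sequence $t_N\to_p\theta^*$ satisfies
\begin{equation}\label{eq:taylor}
\Psi(t_N)+\xi_N=A(t_N-\bar\theta_N)+o_p(\|t_N-\theta^*\|).
\end{equation}

(i) Let $\Delta:=\hat L_j(\theta_{N,-j})-\theta_{N,j}$ be the move of player $j$. Shorten it to
\[
u:=\Delta/\max\{1,\sqrt N\|\Delta\|\},
\]
and let $t_N$ be $\theta_N$ with $u$ added to block $j$.

Some score $\psi$ at $t_N$ satisfies $u'\psi_j\le0$. Indeed, if $u=\Delta$, then player $j$ best responds at $t_N$ and we can take $\psi_j=0$. Otherwise $\Delta-u$ is a positive multiple of $u$, and by \eqref{eq:subgrad} every score at $t_N$ satisfies
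\[
(\Delta-u)'\psi_j\le Q_{N,j}(\hat U_j(\theta_N))-Q_{N,j}(t_N)\le0.
\]

Since $t_N-\theta^*=O_p(N^{-1/2})$, Lemma \ref{lem:score} and \eqref{eq:taylor} give $\psi\simeq A(t_N-\bar\theta_N)\simeq A(t_N-\theta_N)$. Block $j$ of this relation reads $\psi_j\simeq A_{jj}u$. With $\lambda>0$ the least eigenvalue of $A_{jj}$, we get
\[
\lambda\|u\|^2\le u'A_{jj}u\le u'(A_{jj}u-\psi_j)\le\|u\|\,o_p(N^{-1/2}).
\]
Hence $\|u\|=\min\{\|\Delta\|,N^{-1/2}\}$ is $o_p(N^{-1/2})$, which forces $\Delta\simeq0$.

(ii) Some score at $\theta_N^{(j)}$ has block $j$ equal to zero, so Lemma \ref{lem:score} gives
\[
\Psi_j(\theta_N^{(j)})+\xi_{N,j}=o_p\big(N^{-1/2}+\|\theta_N^{(j)}-\theta^*\|\big).
\]
Because $\Psi$ is Lipschitz, we may replace $\theta_N^{(j)}$ by $\theta_N$ on both sides. Stacking the blocks yields
\begin{equation}\label{eq:root}
\Psi(\theta_N)+\xi_N=o_p\big(N^{-1/2}+\|\theta_N-\theta^*\|\big).
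\end{equation}
As $\theta_N=O_p(1)$, it follows that $\Psi(\theta_N)=o_p(1)$. By continuity and Assumption \ref{ass:id}.2, $\|\Psi\|$ is bounded away from zero on each compact set $\{\theta\in\mathcal T:c\le\|\theta-\theta^*\|\le C\}$ with $c>0$. Hence $\theta_N\to_p\theta^*$.

Now combine \eqref{eq:taylor} and \eqref{eq:root} with $\|\theta_N-\theta^*\|\le\|\theta_N-\bar\theta_N\|+O_p(N^{-1/2})$. Since $A$ is nonsingular,
\[
\|\theta_N-\bar\theta_N\|\le o_p(N^{-1/2})+o_p(1)\,\|\theta_N-\bar\theta_N\|.
\]
Absorbing the last term into the left side gives $\theta_N\simeq\bar\theta_N$.
\end{proof}

\begin{lemma}\label{lem:score}
Impose Assumption \ref{ass:reg} and fix $\varepsilon>0$. Then, w.p.a.1, the bound
\[
\|\psi-\Psi(\theta)-\xi_N\|\le\varepsilon\big(N^{-1/2}+\|\theta-\theta^*\|\big)
\]
holds simultaneously for all $\theta\in\mathbb R^p$ and all scores $\psi$ at $\theta$.
\end{lemma}

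\begin{proof}
Replacing $Y$ by $Y-R'\theta^*$, we may assume $\theta^*=0$. Fix $\eta\in(0,1)$ and a finite subset $G$ of the closed unit ball of $\mathbb R^p$ that comes within $\eta$ of every point of that ball. Let $r_k:=2^kN^{-1/2}$ for $k=0,1,\dots$. To each pair $(k,t)$ with $t\in r_kG$, attach the two functions
\[
h(W):=m(W;t)-m(W;0),\qquad e(W):=\|S\|\,1\{|Y-R't|\le\eta r_k\|R\|\}.
\]
Both are bounded in norm by $\|S\|$ and vanish unless $|Y|\le2r_k\|R\|$. Their second moments are therefore at most $\omega(r_k)$, where
\[
\omega(r):=E\big[\|S\|^2\,1\{|Y|\le2r\|R\|\}\big].
\]
The function $\omega$ is bounded, and $\omega(r)\to0$ as $r\downarrow0$ because $P(Y=0)=0$. By \eqref{eq:var} and Chebyshev's inequality, the event
\begin{equation}\label{eq:good}
\|(P_N-P)h\|\le\eta r_k\quad\text{and}\quad|(P_N-P)e|\le\eta r_k\qquad\text{for all pairs }(k,t)
\end{equation}
fails with probability at most
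\[
\sum_{k\ge0}2|G|\,\frac{2\,\omega(r_k)}{N\eta^2r_k^2}=\frac{4|G|}{\eta^2}\sum_{k\ge0}4^{-k}\,\omega(2^kN^{-1/2}).
\]
This tends to zero as $N\to\infty$, by dominated convergence.

Suppose that \eqref{eq:good} holds, and let $\psi$ be a score at $\theta$. Take the least $k$ with $\|\theta\|\le r_k$, so that $r_k\le2(N^{-1/2}+\|\theta\|)$. Choose $t\in r_kG$ with $\|\theta-t\|\le\eta r_k$. If $|Y-R't|>\eta r_k\|R\|$, then $Y-R'\theta$ is nonzero and has the sign of $Y-R't$. Consequently,
\[
\|(a-\tau)S-m(W;t)\|\le e(W)\qquad\text{whenever }1\{Y<R'\theta\}\le a\le1\{Y\le R'\theta\}.
\]
Averaging over the sample gives $\|\psi-P_Nm(\cdot\,;t)\|\le P_Ne$. Taking expectations with $a=1\{Y\le R'\theta\}$ gives $\|\Psi(\theta)-\Psi(t)\|\le Pe$. Further, $P_Nm(\cdot\,;t)-\Psi(t)-\xi_N=(P_N-P)h$ because $\Psi(0)=0$. Finally, the density bound gives $Pe\le\kappa\eta r_k$ with $\kappa:=2\bar fE[\|S\|\|R\|]$. Altogether,
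\[
\|\psi-\Psi(\theta)-\xi_N\|\le\|(P_N-P)h\|+P_Ne+Pe\le2(1+\kappa)\eta r_k\le4(1+\kappa)\eta\big(N^{-1/2}+\|\theta\|\big).
\]
It remains to choose $\eta\le\varepsilon/(4+4\kappa)$.
\end{proof}

The last lemma is needed only when $\mathcal T=\mathbb R^{d_X}\times\Theta_{-1}$.

\begin{lemma}\label{lem:tight}
Under Assumption \ref{ass:reg}, there is a constant $C$ such that, w.p.a.1, $\|\hat L_1(\theta_{-1})\|\le C$ for all $\theta_{-1}\in\Theta_{-1}$.
\end{lemma}

\begin{proof}
Along any sequence with $\theta_{-1}\in\Theta_{-1}$, $\|\theta_1\|\to\infty$, and $\theta_1/\|\theta_1\|\to v$, dominated convergence gives
\[
\frac{\theta_1'\Psi_1(\theta)}{\|\theta_1\|}\to E\big[(1\{X'v>0\}-\tau)X'v\big]\ge\min\{\tau,1-\tau\}\,E|X'v|.
\]
The right side is positive because $v'A_{11}v>0$. By compactness of the unit sphere, there are thus $c,C>0$ such that $\theta_1'\Psi_1(\theta)\ge c$ on the compact set $\{\|\theta_1\|=C\}\times\Theta_{-1}$.

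By Lemma \ref{lem:score} and $\xi_N=o_p(1)$, w.p.a.1 every score at every point $\theta$ of this set has $\theta_1'\psi_1>0$. Then \eqref{eq:subgrad} gives $Q_{N,1}(s\theta_1,\theta_{-1})>Q_{N,1}(\theta)$ for all $s>1$. Hence no minimizer has norm greater than $C$.
\end{proof}

\end{document}
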